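\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\def\R{\mathbb R}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title[Iteration counts for a fixed-time stable system]{Optimal Iteration Counts for the Euler Discretization of a Fixed-time Stable System for Inverse Quasi-variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
Tran and Hai solve inverse quasi-variational inequalities by a projection dynamical system whose settling time is bounded independently of the initial point. They run its Euler discretization with step sizes chosen in advance. We ask how many iterations the best such schedule needs when it must also be independent of the initial distance $R$ to the solution. The answer exceeds every power of $R$, but only barely. The optimal exponent of $R$ is described by a continued exponential in the iterated logarithms of $R$, whose truncations are alternately attainable and unattainable. For nonincreasing steps the count is more than doubly exponential, whereas $\Theta(\log R)$ iterations suffice if $R$ is known and the steps are unrestricted. The lower bounds hold for every problem, and the upper bounds are attained by schedules that use no problem data. We also show that a globally convergent schedule has at best a polynomial worst-case rate, and we determine the trade-off between rate and iteration count up to constants.
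\par}

\medskip
\noindent{\bf [MSC Classification]} 47J20; 49J40; 65K15; 65L20; 93D40

\section{Introduction}

We work in $\R^N$ with its Euclidean structure. Given $f:\R^N\to\R^N$ and $\Phi:\R^N\to2^{\R^N}$, the \emph{inverse quasi-variational inequality problem} (IQVIP) asks for $u^*$ with
\begin{equation}\label{iqvip}
f(u^*)\in\Phi(u^*),\qquad \langle u^*,y-f(u^*)\rangle\ge0\quad\forall y\in\Phi(u^*).
\end{equation}
A constant $\Phi$ gives the inverse variational inequality. When $\Phi$ has nonempty closed convex values, the solutions are the zeros of the residual
\[
T(u)=f(u)-P_{\Phi(u)}\big(f(u)-\alpha u\big),\qquad \alpha>0,
\]
where $P_C$ is the metric projection onto $C$. Dey and Reich \cite{DR} proved exponential stability of $\dot u=-T(u)$. A second-order version is studied in \cite{HTV}.

Fixed-time stability, due to Polyakov \cite{Pol}, requires all trajectories to reach the equilibrium within one common time. Using a gain of the type employed in \cite{Garg}, Tran and Hai \cite{TH} obtained this property for
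\begin{equation}\label{flow}
\dot u=-\psi(u)T(u),\qquad \psi(u)=a_1\|T(u)\|^{r_1-1}+a_2\|T(u)\|^{r_2-1}.
\end{equation}
Here $a_1,a_2>0$, $0<r_1<1<r_2$, and $\psi=0$ where $T=0$. Their algorithm is
\begin{equation}\label{euler}
u_{n+1}=u_n-\lambda_n\psi(u_n)T(u_n),\qquad n\ge0 .
\end{equation}
The guarantee in \cite[Theorem 5.3]{TH} needs a constant step that depends on $u_0$, although the purpose of fixed-time stability is to do without knowledge of $u_0$. In \cite[Remark 5.1]{TH} the steps depend only on $n$, and the traffic experiment there uses $4/n$. That choice can diverge (Example \ref{ex1}). This leads to our question.

\begin{quote}
\emph{If one sequence $(\lambda_n)$ must serve all initial points, how many iterations of \eqref{euler} are needed from distance $R$?}
\end{quote}

It is well known that the explicit Euler method has difficulties with superlinear fields. See \cite{EPLP} for homogeneous systems and \cite{HJK} for the mechanism of doubly exponential growth. The usual remedies change the scheme \cite{PEB} or let the step depend on the state. For IQVIPs, Tran \cite{Nam} recently proved global linear convergence of second-order schemes with clipped adaptive steps, and observed numerically that the unclipped first-order scheme diverges from distant points. For gradient descent without a global Lipschitz constant, Zhang et al.\ \cite{ZHSJ} give a lower bound for constant steps, and Patel and Berahas \cite{PB} construct, for a given diminishing schedule, an objective on which it diverges. The lower bounds for horizon-independent schedules in \cite{KS,TFZH} concern globally Lipschitz gradients. We know of no earlier determination of the cost in $R$ over all schedules.

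For a fixed target accuracy we obtain the following iteration counts. Here $A$ is any constant.
\begin{center}
\renewcommand{\arraystretch}{1.3}\small
\begin{tabular}{l|c|c|c}
steps & $R$ known & $R$ unknown: attainable & $R$ unknown: unattainable\\ \hline
arbitrary & $\Theta(\log R)$ & $\exp\big((\log R)^{1+o(1)}\big)$ & $R^A$\\
nonincreasing & $\Theta(R^{r_2-1})$ & $\exp\exp\exp\big((\log R)^{1+o(1)}\big)$ & $\exp\exp(R^A)$
\end{tabular}
\end{center}
Our main result refines the first row. Define, for large $x$,
\begin{equation}\label{omega}
\omega_0(x)=2,\qquad \omega_{j+1}(x)=x^{1/\omega_j(\log x)} .
\end{equation}
Thus $\omega_1(x)=\sqrt x$ and $\omega_2(x)=\exp\sqrt{\log x}$. If $L_i$ denotes the $i$-fold iterated logarithm of $R$, the numbers $\omega_j(\log R)$ are the truncations of
\[
\exp\Big(L_2\big/\exp\big(L_3/\exp(L_4/\cdots)\big)\Big).
\]
We prove that \emph{the iteration count $R^{\omega_j(\log R)}$ is attainable if and only if $j$ is odd} (Corollary \ref{main}). We also show that no globally convergent schedule has a linear rate that is uniform on the unit ball about $u^*$.

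The reason is as follows. A step that brings nearby points in raises the distance of remote points to the power $r_2$. By the time one ball has been brought in, some points not far outside it have been thrown very far away. They must be recovered later, and recovering them throws out the next group.

Section \ref{s2} contains definitions and one-step estimates. Section \ref{s3} constructs the schedules, and Section \ref{s4} proves the lower bounds. Section \ref{s5} treats the rate of convergence. Section \ref{s6} gives two examples, and Section \ref{s7} closes the paper.

\section{Preliminaries}\label{s2}

\subsection{The residual}
We use the standing assumption of \cite{TH}.

\medskip
\noindent{\bf (A)} The values of $\Phi$ are nonempty, closed and convex, and $f$ is $L$-Lipschitz and $\beta$-strongly monotone. Moreover $\|P_{\Phi(u)}(z)-P_{\Phi(u')}(z)\|\le\mu\|u-u'\|$ for all $u,u',z$, and
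$\theta:=\sqrt{L^2+\alpha^2-2\alpha\beta}+\mu<\alpha$.

\begin{lemma}
Under {\bf (A)}, $T$ is continuous and has a unique zero $u^*$. With $m=\alpha-\theta$ and $M=\alpha+\theta$,
\begin{equation}\label{sector}
\langle T(u),u-u^*\rangle\ge m\|u-u^*\|^2,\qquad \|T(u)\|\le M\|u-u^*\|\qquad\forall u .
\end{equation}
\end{lemma}
\begin{proof}
This is the usual contraction argument; compare \cite{DR}. We have $T(u)-\alpha u=(I-P_{\Phi(u)})(f(u)-\alpha u)$. The map $I-P_C$ is nonexpansive and $f-\alpha I$ is $(\theta-\mu)$-Lipschitz, so $T-\alpha I$ is $\theta$-Lipschitz. Hence $I-T/\alpha$ is a contraction, and \eqref{sector} holds at its fixed point.
\end{proof}

From now on only continuity of $T$ and \eqref{sector} are used. The results therefore also hold under the pointwise hypotheses of \cite[Lemmas 2.8 and 2.9]{Nam}. A \emph{problem} means such a map $T$ together with $a_1,a_2,r_1,r_2$. Constants depend only on the problem unless we say otherwise. We write
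\[
p=r_1,\qquad r=r_2,\qquad s=r-1,\qquad d_n=\|u_n-u^*\| .
\]

\subsection{Schedules and iteration counts}
\begin{definition}
A \emph{schedule} is a sequence $(\lambda_n)_{n\ge0}$ of positive numbers. It is \emph{globally convergent} if $u_n\to u^*$ for every $u_0$. Its \emph{worst-case error}, \emph{settling index} and \emph{hitting index} are
\begin{gather*}
e_n(R)=\max_{d_0\le R}d_n,\qquad S(R,\eps)=\inf\{n: e_j(R)\le\eps\ \ \forall j\ge n\},\\
H(R,\eps)=\sup_{d_0\le R}\ \inf\{n:d_n\le\eps\}.
\end{gather*}
\end{definition}

Clearly $H\le S$. We bound $S$ from above and $H$ from below, so no stopping rule can improve the results. The map $\psi T$ is continuous, hence $u_n$ depends continuously on $u_0$. By compactness, a globally convergent schedule has $H(R,\eps)<\infty$ for all $R,\eps>0$.

\begin{definition}
A pair of functions $(\omega,\nu)$ is \emph{admissible} if, for large $x$, both are continuous and nondecreasing, $\nu\ge1$, $\omega$ is unbounded, and
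\begin{equation}\label{adm}
\log\omega(e^x)=x/\nu(x).
\end{equation}
In particular $\omega(x)\le x$ for large $x$.
\end{definition}

\begin{lemma}\label{scale}
For $j\ge1$ the pair $(\omega,\nu)=(\omega_j,\omega_{j-1})$ is admissible. If $j$ is odd, then $\nu(x^2)^2\le\omega(x)$ for large $x$. If $j$ is even, then $\omega=o(\nu)$.
\end{lemma}
\begin{proof}
For $j\ge1$ we have $\log\omega_{j+1}(e^x)=x^{1-1/\omega_{j-1}(\log x)}$. By induction, each $\omega_j$ is eventually continuous, nondecreasing and at least $2$, and it is unbounded if $j\ge1$. It follows from \eqref{omega} that $\omega_j(x^2)\le\omega_j(x)^2$ for large $x$.

Write $\omega_l\succ\omega_i$ if $\log\omega_l/\log\omega_i\to\infty$. This implies $\omega_l/\omega_i\to\infty$. Since
\[
\frac{\log\omega_{i+1}(x)}{\log\omega_{l+1}(x)}=\frac{\omega_l(\log x)}{\omega_i(\log x)},
\]
it also implies $\omega_{i+1}\succ\omega_{l+1}$. Starting from $\omega_1\succ\omega_0$, we get $\omega_j\succ\omega_{j-1}$ and $\omega_j\succ\omega_{j+1}$ for all odd $j$. Both claims follow.
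\end{proof}

\subsection{Estimates for the Euler step}
Consider a step of size $\lambda$ from a point at distance $d$ from $u^*$. Let $\sigma$ be its length and $d^+$ the new distance. Put $c_1=\min\{a_1m^p,a_2m^r\}$ and $c_2=\max\{a_1M^p,a_2M^r\}$. By \eqref{sector},
\begin{equation}\label{step}
c_1\lambda(d^p+d^r)\le\sigma\le c_2\lambda(d^p+d^r),\qquad |d-\sigma|\le d^+\le d+\sigma .
\end{equation}
We set
\begin{gather*}
\kappa=\frac mM,\qquad v=\frac{\kappa}{4c_2},\qquad c_3=\frac{\kappa c_1}2,\qquad c_4=\frac{\log(1+2c_2)}s,\qquad \eta=sc_3v,\\
\rho(\lambda)=\Big(\frac\lambda v\Big)^{1/(1-p)},\qquad \tau=\frac1{c_3}\int_0^\infty\frac{dz}{z^p+z^r}<\infty .
\end{gather*}

\begin{lemma}\label{one}
\begin{enumerate}[(a)]
\item If $\lambda\le v$ and $\lambda d^s\le v$, then
\[
d^+\le\max\{d-c_3\lambda(d^p+d^r),\ 2\rho(\lambda)\}.
\]
\item There is $\chi\in(0,1)$ such that $d\le4\rho(\lambda)\le1$ implies $d^+\le4\rho(\chi\lambda)$.
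\item If $\lambda_j\le1$ for $j<n$, then $\log^+d_n\le r^n(\log^+d_0+c_4)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $d\ge\rho(\lambda)$, then $\lambda d^{p-1}\le v$, so $\sigma\le2c_2vd\le\kappa d$. By \eqref{sector},
\[
(d^+)^2\le d^2-2\kappa d\sigma+\sigma^2\le d^2-\kappa d\sigma\le(d-\kappa\sigma/2)^2 ,
\]
and \eqref{step} gives the first bound. If $d<\rho(\lambda)\le1$, then $\sigma\le2c_2\lambda\rho(\lambda)^p=2c_2v\rho(\lambda)\le\rho(\lambda)$, which gives the second.

(b) For $d>0$ we have $\lambda d^{p-1}\ge4^{p-1}v$. Apply (a) and take $\chi=\max\{1-4^{p-1}c_3v,\frac12\}^{1-p}$.

(c) For $\lambda\le1$ we have $d^+\le(1+2c_2)\max\{1,d\}^r$. Thus $\log^+d^++c_4\le r(\log^+d+c_4)$.
\end{proof}

The next lemma is what remains of fixed-time stability after discretization.

\begin{lemma}\label{capture}
Let $0<\eps\le1$. Suppose that $2\rho(\lambda_n)\le\eps$ and $\lambda_{n+1}\le(1+\eta)\lambda_n$ for all $n\ge n'$, and that $\lambda_{n'}d_{n'}^s\le v$. Then $\lambda_nd_n^s\le v$ for all $n\ge n'$, and $d_n\le\eps$ whenever $\sum_{n'\le j<n}\lambda_j\ge\tau$.
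\end{lemma}
\begin{proof}
Note that $\lambda_n\le v$ for $n\ge n'$. Put $V_n=\lambda_nd_n^s$ and assume $V_n\le v$. If $d_{n+1}\le\eps$, then $V_{n+1}\le v$. Otherwise Lemma \ref{one}(a) gives $d_{n+1}\le d_ne^{-c_3V_n}$, so
\[
V_{n+1}\le\frac{(1+\eta)V_n}{1+sc_3V_n}\le\frac{(1+\eta)v}{1+sc_3v}=v .
\]
Thus Lemma \ref{one}(a) applies at every step from $n'$ on, and $d_j\le\eps$ implies $d_{j+1}\le\eps$. If $d_n>\eps$, it follows that
\[
c_3\sum_{n'\le j<n}\lambda_j\le\sum_{n'\le j<n}\frac{d_j-d_{j+1}}{d_j^p+d_j^r}\le\int_{d_n}^{d_{n'}}\frac{dz}{z^p+z^r}<c_3\tau .\qedhere
\]
\end{proof}

\section{Settling Index Analysis}\label{s3}

We begin with the easy case of a known radius. For $0<\lambda'\le\lambda''$, the \emph{sweep from $\lambda'$ to $\lambda''$} is the sequence $\min\{(1+\eta)^j\lambda',\lambda''\}$, $j\ge0$, stopped when the value $\lambda''$ has occurred $\lceil\tau/\lambda''\rceil$ times. Its sum is at least $\tau$ and its length is $O(1+\log(\lambda''/\lambda')+1/\lambda'')$.

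\begin{proposition}\label{known}
Let $R\ge2$ and $0<\eps\le1$. Some constant schedule has $S(R,\eps)=O(R^s+\eps^{p-1})$, and some schedule has $S(R,\eps)=O(\log(R/\eps))$.
\end{proposition}
\begin{proof}
For the first claim, apply Lemma \ref{capture} with $\lambda_n=v\min\{R^{-s},(\eps/2)^{1-p}\}$. For the second, define $\bar\lambda$ by $4\rho(\bar\lambda)=1$. Sweep from $\min\{vR^{-s},\bar\lambda\}$ to $\bar\lambda$, and continue with $\chi^j\bar\lambda$, $j\ge0$. By Lemma \ref{capture} the distance is at most $1$ after the sweep. By Lemma \ref{one}(b) it is at most $\chi^{j/(1-p)}$ after $j$ further steps.
\end{proof}

Geometric decay of the steps is a classical device for subgradient methods \cite{Gof}. For unknown $R$ we try growing radii in turn, as in the method of expanding truncations \cite{Chen}. Here the iterate cannot be reset, so each trial must also undo the growth caused by the earlier ones.

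\begin{theorem}\label{upper}
Let $(\omega,\nu)$ be admissible, with $\nu(x^2)^2\le\omega(x)$ for large $x$. There are two schedules, depending only on $\omega$, such that the following holds for every problem, every $\eps>0$ and all sufficiently large $R$.
\begin{enumerate}[(a)]
\item The first schedule satisfies $S(R,\eps)\le R^{\omega(\log R)}$.
\item The second is nonincreasing and satisfies $S(R,\eps)\le\exp\exp\big(R^{\omega(\log R)}\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $n_1$ large and put $\lambda_n=1$ for $n<n_1$. Given $n_k$, choose $x_k\ge1$ in the half-line on which $\omega$ is continuous and nondecreasing so that
\[
\omega(x_k)=W_k:=e^{4kn_k},\qquad\text{and put}\qquad E_k=x_ke^{kn_k}=x_kW_k^{1/4}.
\]
The $k$th block consists of the indices $n_k\le n<n_{k+1}$. In the two cases it is defined by
\begin{align*}
\text{(a)}\quad&\lambda_{n_k+j}=\min\{e^{-E_k+j/k},1/k\},&&n_{k+1}=n_k+\lceil kE_k\rceil+k^2,\\
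\text{(b)}\quad&\lambda_{n_k+j}=e^{-E_k},&&n_{k+1}=n_k+\lceil ke^{E_k}\rceil .
\end{align*}
The numbers $x_k$ and $E_k$ increase to infinity, so the second schedule is nonincreasing. In both cases the block has sum at least $k$, and for $n\ge n_k$ we have $\lambda_n\le1/k$ and $\lambda_{n+1}\le e^{1/k}\lambda_n$.

Fix a problem and, without loss of generality, $\eps\le1$. If $d_0\le e^{x_k}$, Lemma \ref{one}(c) gives
\[
\log(\lambda_{n_k}d_{n_k}^s)\le-x_ke^{kn_k}+sr^{n_k}(x_k+c_4),
\]
which tends to $-\infty$. By Lemma \ref{capture}, $S(e^{x_k},\eps)\le n_{k+1}$ for large $k$. Hence, for large $k$,
\begin{equation}\label{between}
S(R,\eps)\le n_{k+2}\quad\text{and}\quad e^{x_kW_k}\le R^{\omega(\log R)}\qquad\text{if }x_k\le\log R\le x_{k+1}.
\end{equation}
It remains to bound $n_{k+2}$. Below $k$ is large, and we use that $k$ and $n_k$ are $W_k^{o(1)}$.

(a) We have $n_{k+1}\le x_kW_k^{1/3}\le x_k^2$. Let $X=x_kW_k/2$. Then $X\le x_k^2$, so $\nu(X)\le W_k^{1/2}$. By \eqref{adm},
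\[
\log\omega(e^X)\ge\tfrac12x_kW_k^{1/2}>4(k+1)n_{k+1}=\log\omega(x_{k+1}).
\]
Thus $x_{k+1}<e^X$ and $n_{k+2}\le x_{k+1}^2\le e^{x_kW_k}$.

(b) Now $n_{k+1}\le\exp(x_kW_k^{1/3})\le\exp(x_k^2)$. Let $X=\frac12e^{x_kW_k}$. Since $\nu(X)^2\le\omega(\sqrt X)\le\sqrt X$,
\[
\log\omega(e^X)\ge X^{3/4}>4(k+1)n_{k+1}=\log\omega(x_{k+1}).
\]
Thus $x_{k+1}<e^X$ and $n_{k+2}\le\exp(x_{k+1}^2)\le\exp\exp(e^{x_kW_k})$.

In both cases \eqref{between} finishes the proof.
\end{proof}

\section{Hitting Index Analysis}\label{s4}

Fix a problem, an accuracy $\eps>0$ and an arbitrary schedule. A single orbit may land on $u^*$ by luck, so we follow whole segments of initial points, using the interval-covering argument of one-dimensional dynamics \cite{LY}. We compare the iteration with a convex piecewise linear model and measure all errors in the initial coordinate of that model.

\subsection{A piecewise linear model}
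Call $y_n=\log d_n$ the \emph{level} of $u_n$. Put
\[
t_n=\frac1s\log\frac1{\lambda_n},\qquad G_n(y)=y+s(y-t_n)_+=\max\{y,\ ry-st_n\}.
\]
Choose $w>0$ with $e^{sw}\ge\max\{4c_2,2/c_1,1/v\}$, and set
\[
B_0=\max\{4c_2,\log(2/c_1)\},\quad B=(2rw+B_0)e^{sw},\quad x_*=\max\{1,\,1/s,\,2B,\,1+\log\eps\}.
\]

\begin{lemma}\label{model}
If $y_n\ge0$, then $y_{n+1}\le G_n(y_n)+B_0e^{-s(t_n-y_n)_+}$. If also $|y_n-t_n|\ge w$, then $y_{n+1}\ge G_n(y_n)-B_0e^{-s(t_n-y_n)_+}$.
\end{lemma}
\begin{proof}
Let $V=\lambda_nd_n^s=e^{s(y_n-t_n)}$. Then $G_n(y_n)=y_n+\log^+V$ and $e^{-s(t_n-y_n)_+}=\min\{1,V\}$. Since $d_n\ge1$, \eqref{step} gives $c_1V\le\sigma/d_n\le2c_2V$. The upper bound follows from
\[
\log(1+2c_2V)\le\log^+V+2c_2\min\{1,V\}.
\]
If $V\le e^{-sw}$, then $\sigma/d_n\le\frac12$ and $\log(1-\sigma/d_n)\ge-4c_2V$. If $V\ge e^{sw}$, then $\sigma\ge2d_n$ and $d_{n+1}\ge\sigma/2\ge c_1Vd_n/2$.
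\end{proof}

An interval $[a,b]\subset[x_*,\infty)$ is \emph{occupied at time $n$ from radius $R$} if the ball $\{d_0\le R\}$ contains a compact segment $J$, possibly a point, such that $y_n(J)=[a,b]$ and $d_j>\eps$ on $J$ for all $j\le n$. In that case $H(R,\eps)>n$. A radial segment shows that $[a,b]$ is occupied at time $0$ from radius $e^b$.

\begin{lemma}\label{cover}
Put $g_n(y)=Be^{-s(t_n-y)_+}$. Suppose that $[a,b]$ is occupied at time $n$ and
\[
G_n(a)+g_n(a)\le a'\le b'\le G_n(b)-g_n(b).
\]
Then $[a',b']$ is occupied at time $n+1$ from the same radius.
\end{lemma}
\begin{proof}
Note that $a'\ge a\ge x_*$. By Lemma \ref{model}, a point at level $a$ moves to a level at most $a'$. If $|b-t_n|\ge w$, a point at level $b$ moves to a level at least $b'$.

If $|b-t_n|<w$, then $g_n(b)\ge2rw+B_0$. Since $G_n$ is $r$-Lipschitz, the hypothesis gives $a\le b-2w$. Also $b-2w<t_n-w$. So a point at level $b-2w$ moves to a level at least $G_n(b)-2rw-B_0\ge b'$.

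In both cases $d_{n+1}(J)\supset[e^{a'},e^{b'}]$. By continuity, some subsegment of $J$ is mapped exactly onto this interval.
\end{proof}

Define $Y_0(z)=z$, $Y_{n+1}=G_n\circ Y_n$ and
\[
\zeta_n=Y_n^{-1}(t_n),\qquad k_n(z)=\#\{j<n:\zeta_j\le z\}.
\]
Each $Y_n$ is an increasing piecewise linear bijection of $\R$, and its right derivative at $z$ is $r^{k_n(z)}$. Therefore
\begin{equation}\label{slope}
Y_n(z)\ge z,\qquad Y_n(z')-Y_n(z)\ge r^{k_n(x)}(z'-z)\quad\text{for }x\le z\le z' .
\end{equation}
Put
\[
h(x)=H(e^{3x},\eps),\qquad D_n(x)=B\sum_{j<n}r^{-k_j(x)}e^{-s(\zeta_j-3x)_+}.
\]
The quantity $D_n(x)$ bounds the progress that $n$ steps can make on the initial levels $[x,3x]$.

\begin{lemma}\label{budget}
Let $x\ge x_*$. If $D_n(x)\le x$, then $h(x)>n$. If $D_n(x)\le x/2$, then also $h(x)\ge r^{k_n(x)}$.
\end{lemma}
\begin{proof}
Write $D_j=D_j(x)$. We show by induction on $j\le n$ that $[Y_j(x+D_j),Y_j(3x-D_j)]$ is occupied at time $j$ from radius $e^{3x}$. The case $j=0$ is clear. Let $j<n$. By \eqref{slope}, $(t_j-Y_j(3x))_+\ge(\zeta_j-3x)_+$. So at both endpoints $g_j$ is at most
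\[
g:=Be^{-s(\zeta_j-3x)_+}=r^{k_j(x)}(D_{j+1}-D_j).
\]
By \eqref{slope} again,
\[
Y_{j+1}(x+D_{j+1})\ge Y_{j+1}(x+D_j)+g,\qquad Y_{j+1}(3x-D_{j+1})\le Y_{j+1}(3x-D_j)-g .
\]
Since $D_{j+1}\le x$, Lemma \ref{cover} completes the induction. This proves the first claim.

For the second, assume $h(x)<\infty$. By the first claim, $h(x)>n$ and $D_{h(x)}>x$. Each term with index $j\ge n$ adds at most $Br^{-k_n(x)}$ to $D$. Hence $h(x)Br^{-k_n(x)}>x/2\ge B$.
\end{proof}

Since $D_n(x)\le Bn$, every schedule has $H(R,\eps)\ge(\log R)/(3B)$ for $R\ge e^{3x_*}$. This matches Proposition \ref{known}.

We shall estimate $D_n$ as follows. For $x\ge x_*$, $q>0$ and weights $\pi_j\ge0$,
\begin{equation}\label{layer}
\sum_{j<n,\ \zeta_j\le z}\pi_j\le qz\quad\forall z\ge3x\qquad\Longrightarrow\qquad\sum_{j<n}\pi_je^{-s(\zeta_j-3x)_+}\le4qx .
\end{equation}
To see this, integrate the hypothesis against $se^{-s(z-3x)}\,dz$ over $[3x,\infty)$ and use $1/s\le x$.

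\subsection{Arbitrary schedules}
The next proposition gives an expensive radius and also bounds how far away it lies.

\begin{proposition}\label{two}
Suppose that $h$ is finite everywhere, and let $q=1/(16B)$. There are arbitrarily large $x_1$, and $x_2\ge x_1$, such that
\[
3x_2\le h(x_1),\qquad \log h(x_2)\ge q\,r^{qx_1}x_2\log r .
\]
\end{proposition}
\begin{proof}
Take a large $x_0\ge x_*$ and let $n=h(x_0)$. By \eqref{layer}, $D_n(x)\le x/4$ whenever $x\ge x_*$ and $k_n(z)\le qz$ for all $z\ge3x$. By Lemma \ref{budget} this condition fails for $x=x_0$. Since $k_n$ is bounded and nondecreasing,
\[
x_1=\max\{z:k_n(z)\ge qz\}
\]
exists, and $x_1\ge3x_0$. Put $K=k_n(x_1)\ge qx_1$. By maximality, $D_n(x)\le x/4$ for all $x\ge x_1$.

Let $n'=h(x_1)$, so that $n'>n$. For $j\ge n$ and $x\ge x_1$ we have $k_j(x)\ge K$. Therefore
\[
D_{n'}(x)\le\frac x4+Br^{-K}\sum_{j<n'}e^{-s(\zeta_j-3x)_+}\qquad(x\ge x_1).
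\]
By \eqref{layer}, this is at most $x/2$ if $k_{n'}(z)\le qr^Kz$ for all $z\ge3x$. By Lemma \ref{budget} this condition fails for $x=x_1$. Hence
\[
x_2=\max\{z:k_{n'}(z)\ge qr^Kz\}
\]
satisfies $x_2\ge3x_1$ and $D_{n'}(x_2)\le x_2/2$. Lemma \ref{budget} gives
\[
\log h(x_2)\ge k_{n'}(x_2)\log r\ge qr^Kx_2\log r .
\]
Finally, $h(x_1)=n'\ge k_{n'}(x_2)\ge qr^Kx_2\ge3x_2$ if $x_0$ is large.
\end{proof}

\begin{theorem}\label{lower}
Let $(\omega,\nu)$ be admissible with $\omega=o(\nu)$. For every problem, every $\eps>0$ and every schedule, there are arbitrarily large $R$ with
\[
H(R,\eps)>R^{\omega(\log R)}.
\]
\end{theorem}
\begin{proof}
Suppose not. Then $h$ is finite, and $\log h(x)\le3x\,\omega(3x)$ for large $x$. Take $x_1,x_2$ from Proposition \ref{two} and put $X=3x_1\omega(3x_1)\ge3x_1$. The first inequality there gives $3x_2\le e^X$, so
\[
\log\omega(3x_2)\le\frac X{\nu(X)}\le3x_1\frac{\omega(3x_1)}{\nu(3x_1)}=o(x_1).
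\]
The second gives $\log\omega(3x_2)\ge qx_1\log r-O(1)$. These are incompatible for large $x_1$.
\end{proof}

Lemma \ref{scale} and Theorems \ref{upper} and \ref{lower} now give the main result.

\begin{corollary}\label{main}
Fix a problem, $\eps>0$ and $j\ge1$. The following are equivalent.
\begin{enumerate}[(a)]
\item Some schedule has $H(R,\eps)\le R^{\omega_j(\log R)}$ for all large $R$.
\item Some schedule has $S(R,\eps)\le R^{\omega_j(\log R)}$ for all large $R$.
\item The integer $j$ is odd.
\end{enumerate}
In particular, the count $\exp((\log R)^{1+o(1)})$ is attainable $(j=3)$, and no polynomial in $R$ is attainable $(j=2)$.
\end{corollary}

\begin{remark}
In Theorem \ref{lower}, ``arbitrarily large'' cannot be replaced by ``all large''. The schedule of Theorem \ref{upper}(a) has $S(R,\eps)\le(\log R)^2$ at the radii $R=e^{x_k}$ for large $k$.
\end{remark}

\subsection{Nonincreasing schedules}
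\begin{theorem}\label{mono}
Fix a problem and $\eps>0$. There are $c,R_0>0$ such that every nonincreasing schedule has $H(R,\eps)\ge cR^s$ for $R\ge R_0$. Moreover, for every such schedule and every $A>0$, there are arbitrarily large $R$ with
\[
H(R,\eps)>\exp\exp(R^A).
\]
\end{theorem}
\begin{proof}
Since $H$ is nonincreasing in $\eps$, we may assume $\eps\ge1$. Put $C_0=w+2B/s$ and $c_0=\eps/(2c_2(4\eps)^r)$.

\emph{Claim.} Let $x$ exceed a threshold depending only on the problem and $\eps$, and suppose that $H:=H(e^{x+C_0},\eps)$ is finite. Then there is $n$ with
\begin{equation}\label{claim}
\zeta_n>x,\qquad\sum_{n\le j<H}\lambda_j\ge c_0,\qquad\text{and hence}\qquad H\ge c_0e^{st_n}.
\end{equation}

Let $z_0=x$ and $z_{j+1}=G_j(z_j)+B$. If $z_j\ge t_j-w$, then
\[
G_j(z_j+C_0)-G_j(z_j)\ge C_0+s(C_0-w)=C_0+2B .
\]
By Lemma \ref{cover}, the interval $[z_j,z_j+C_0]$ is therefore occupied at time $j$, up to and including the first index $n$ with $z_n<t_n-w$. Such an index exists because $H<\infty$. Since $t_n>z_n\ge Y_n(x)$, we have $\zeta_n>x$.

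Take an orbit with $y_n=z_n$ and $d_j>\eps$ for $j\le n$. It has $\lambda_nd_n^s\le e^{-sw}\le v$, so $\lambda_j\le ve^{-sx}$ for $j\ge n$. For large $x$, Lemma \ref{capture} with accuracy $1$ gives $\lambda_jd_j^s\le v$ for all $j\ge n$. By \eqref{step}, these steps at most halve the distance while it is at least $1$.

For large $x$ we also have $d_n>4\eps$. Consider the last time the distance exceeds $4\eps$ before it first drops to $\eps$ or below. One step later it is still above $2\eps$. Each remaining step has length at most $2c_2(4\eps)^r\lambda_j$, and together they cover at least $\eps$ by time $H$. This proves the claim.

Since $t_n\ge\zeta_n>x$, the first assertion of the theorem follows from \eqref{claim}.

For the second, we may assume $H(R,\eps)<\infty$ for all $R$. From $Y_{n+1}(\zeta_n)=t_n\le t_{n+1}$ we see that $(\zeta_n)$ is nondecreasing. The index $n$ in \eqref{claim} tends to infinity with $x$. Hence $\zeta_n\to\infty$ and $\sum\lambda_j=\infty$. By \eqref{slope},
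\begin{equation}\label{tz}
t_n=Y_n(\zeta_n)\ge\zeta_i+r^i(\zeta_n-\zeta_i)\qquad(i<n).
\end{equation}
In particular $t_n/\zeta_n\to\infty$.

Since $\sum\lambda_j=\infty$, infinitely many $j$ satisfy $\lambda_j\ge j^{-2}$, that is, $j\ge e^{st_j/2}$. For a large such $j$, take $x=\zeta_j+1$ and $R=e^{x+C_0}$. Then $j\ge R^{A+1}$, because $t_j/\zeta_j\to\infty$. The index $n$ in \eqref{claim} exceeds $j$, and \eqref{tz} gives $t_n\ge r^j$. Therefore
\[
H(R,\eps)\ge c_0\exp(sr^j)>\exp\exp(R^A).\qedhere
\]
\end{proof}

\section{Convergence Rate Analysis}\label{s5}

The second schedule in Proposition \ref{known} converges linearly on a given ball. We now show that this is incompatible with global convergence.

\begin{theorem}\label{rate}
For every problem there is $b_+>0$ with the following property. Suppose that a schedule has $H(R,\eps)<\infty$ for some $\eps>0$ and all $R$, and that $e_n(1)\le n^{-b}$ for all large $n$, where $b>0$. Then $b\le b_+$. If in addition $\delta>0$ and $H(R,\eps)\le\exp((\log R)^{1+\delta})$ for all large $R$, then $b\le b_+\,\delta/(1+\delta)$.
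\end{theorem}
\begin{proof}
Put $c_5=(c_1/(8c_2))^{1/(1-p)}\le\frac18$, $b_+=\log(1/c_5)/\log r$ and $\gamma=b/b_+$. Write $e_n=e_n(1)$. In this proof $C$ may depend on the schedule and on $b$.

\emph{Step 1: accuracy needs many steps that are not too small.} The unit ball is connected and $u^*$ is fixed, so $d_n$ takes every value in $[0,e_n]$ on that ball. If $0<z\le\min\{1,e_n\}$, we claim that
\begin{equation}\label{en}
e_{n+1}\ge z-2c_2\lambda_n\qquad\text{and}\qquad e_{n+1}\ge c_5z .
\end{equation}
A point at distance $z$ moves by at most $2c_2\lambda_nz^p$. This gives the first bound, and it gives the second if $\lambda_n\le z^{1-p}/(4c_2)$. Otherwise a point at distance $c_5z$ moves by at least $c_1\lambda_n(c_5z)^p\ge2c_5z$, which again gives the second bound.

Define $\ell_0=0$, and call the index $n$ \emph{effective} if
\[
2c_2\lambda_n>\frac{c_5^{\ell_n}}{2(n+1)(n+2)} .
\]
Put $\ell_{n+1}=\ell_n+1$ if $n$ is effective, and $\ell_{n+1}=\ell_n$ otherwise. Induction with \eqref{en} gives $e_n\ge\frac12c_5^{\ell_n}(1+\frac1{n+1})$. The assumed rate therefore yields, for all $n$,
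\[
r^{-\ell_n}\le C(n+1)^{-\gamma},\qquad\log(n+2)\le C(\ell_n+1).
\]
Consequently there is $C'$ with $t_n\le C'(\ell_n+1)$ for every effective $n$.

\emph{Step 2: these steps expand all remote points.} Use $G_n(y)\ge ry-st_n$ at effective indices and $G_n(y)\ge y$ at the others. This gives
\[
Y_n(x)\ge r^{\ell_n}\Big(x-sC'\sum_{i\ge0}(i+1)r^{-i-1}\Big).
\]
For all large $x$, the right side is at least $C'(\ell_n+1)$ for every $n$. Then $\zeta_n\le x$ for every effective $n$, so $k_n(x)\ge\ell_n$ for all $n$. Thus, for large $x$ and all $n$,
\begin{equation}\label{Dgamma}
D_n(x)\le C\sum_{j<n}(j+1)^{-\gamma}e^{-s(\zeta_j-3x)_+}.
\end{equation}
If $\gamma>1$, this is bounded uniformly in $n$ and $x$. Lemma \ref{budget} then gives $h(x)=\infty$ for large $x$, a contradiction. Hence $b\le b_+$.

\emph{Step 3: the trade-off.} The hypothesis persists when $b$ is decreased, so it suffices to treat $\gamma<1$. We have
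\[
\sum_{j<n,\ \zeta_j\le z}(j+1)^{-\gamma}\le\frac{k_n(z)^{1-\gamma}}{1-\gamma}.
\]
By \eqref{layer} and \eqref{Dgamma}, there is $q>0$ such that $D_n(x)\le x/2$ whenever $x$ is large and $k_n(z)^{1-\gamma}\le qz$ for all $z\ge3x$. Take $x_0$ large, $n=h(x_0)$ and $x_1=\max\{z:k_n(z)^{1-\gamma}\ge qz\}$. As in Proposition \ref{two}, $x_1\ge3x_0$ and $D_n(x_1)\le x_1/2$. By Lemma \ref{budget},
\[
(qx_1)^{1/(1-\gamma)}\log r\le\log h(x_1)\le(3x_1)^{1+\delta}.
\]
Letting $x_0\to\infty$ gives $1/(1-\gamma)\le1+\delta$, that is, $\gamma\le\delta/(1+\delta)$.
\end{proof}

Both bounds are sharp up to a constant factor.

\begin{theorem}
For every problem there is $b_->0$ with the following property. For each $\delta\in(0,1]$ there is a schedule such that
\begin{enumerate}[(a)]
\item for every $R$, $e_n(R)\le n^{-b_-\delta}$ for all large $n$;
\item for every $\eps>0$, $S(R,\eps)\le\exp((\log R)^{1+\delta})$ for all large $R$.
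\end{enumerate}
\end{theorem}
\begin{proof}
Let $\lambda_0=1$ and $n_1=1$. Given $n_k$, put
\[
x_k=(2r)^{2n_k/\delta},\qquad E_k=(2r)^{n_k}x_k=x_k^{1+\delta/2}.
\]
The block $n_k\le n<n_{k+1}$ consists of the sweep from $e^{-E_k}$ to $1/E_k$, followed by the steps $\chi^j/E_k$ for $0\le j<\lceil E_k/\log(1/\chi)\rceil$. Its last step is at least $e^{-2E_k}\ge e^{-E_{k+1}}$. So for $n\ge n_k$ we have $\lambda_n\le1/E_k$ and $\lambda_{n+1}\le(1+\eta)\lambda_n$. There are constants $C_1,C_2\ge1$, independent of $\delta$, with
\begin{equation}\label{len}
n_{k+1}\le C_1E_k,\qquad\log E_{k+1}=\Big(1+\frac2\delta\Big)n_{k+1}\log(2r)\le\frac{C_2E_k}\delta .
\end{equation}

Let $k$ be large and $d_0\le e^{x_k}$. Lemma \ref{one}(c) gives $\lambda_{n_k}d_{n_k}^s\le v$. By Lemma \ref{capture}, the distance is at most $2\rho(1/E_k)$ after the sweep. By Lemma \ref{one}(b), $d_{n_{k+1}}\le4\rho(e^{-E_k})\le e^{-E_k}$. Lemma \ref{one}(a) and \eqref{len} now give
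\[
d_n\le\max\{e^{-E_k},2\rho(1/E_{k+1})\}\le E_{k+1}^{-\delta/C_2}\qquad(n\ge n_{k+1}).
\]
Since $n_{k+2}\le E_{k+1}^2$ for large $k$, this proves (a) with $b_-=1/(2C_2)$. For large $k$ and $x_k\le\log R\le x_{k+1}$, the same estimate for the next block gives
\[
S(R,\eps)\le n_{k+2}\le\exp(2C_2E_k/\delta)\le\exp(x_k^{1+\delta}),
\]
which proves (b).
\end{proof}

\section{Illustration}\label{s6}

\begin{example}\label{ex1}
Let $N=1$, $f(u)=u$, $\Phi\equiv[-1,1]$ and $\alpha=1$. Then {\bf (A)} holds with $L=\beta=1$ and $\mu=\frac12$, and $T(u)=u$. Take the gains and steps of the traffic experiment in \cite{TH}: $a_1=a_2=0.75$, $r_1=0.65$, $r_2=1.5$ and, in our indexing, $\lambda_n=4/(n+1)$. If $d_n\ge3(n+1)^2$, then
\[
d_{n+1}\ge\frac{3d_n^{3/2}}{n+1}-d_n\ge(3\sqrt3-1)d_n\ge4d_n\ge3(n+2)^2 .
\]
So every orbit with $|u_0|\ge3$ diverges, although the flow \eqref{flow} is fixed-time stable. By Theorem \ref{mono}, no nonincreasing replacement for these steps gives even a doubly exponential iteration count for this problem.
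\end{example}

\begin{example}
For $\omega=\omega_1$, the schedule of Theorem \ref{upper}(a) is given by $\lambda_0=1$, $n_1=1$ and
\[
\lambda_{n_k+j}=\min\Big\{\exp\Big(\frac jk-e^{9kn_k}\Big),\frac1k\Big\},\qquad n_{k+1}=n_k+\lceil ke^{9kn_k}\rceil+k^2 .
\]
It solves every problem from every initial point, with $S(R,\eps)\le\exp((\log R)^{3/2})$ for large $R$. Its second block is already astronomically long. Such schedules show that the lower bounds are sharp, but they are not meant for computation.
\end{example}

\section{Conclusion}\label{s7}

The gain in \eqref{flow} makes the settling time bounded in $R$. After Euler discretization with prescribed steps, the same gain makes the iteration count superpolynomial in $R$, and more than doubly exponential if the steps do not increase. It also limits every globally convergent schedule to a polynomial worst-case rate. By comparison, \eqref{sector} shows that the plain projection method $u_{n+1}=u_n-(m/M^2)T(u_n)$ needs $O(\log(R/\eps))$ iterations without knowing $R$. An efficient implementation of \eqref{euler} must therefore use either a bound on the initial distance or state-dependent steps, such as the clipping used in \cite{Nam}. We have not determined the exact constants in the trade-off of Section \ref{s5}, nor what happens for growth rates lying between all the even and all the odd truncations in \eqref{omega}.

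\end{document}
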